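# A Short Proof and a Correction of the Threshold Structure in Optimal Transmission Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold properties of optimal schedules are used to guide learning algorithms for remote state estimation. In this paper, we revisit the threshold theorems of Chen, Liu, Quevedo, Khosravirad, Li and Vucetic. Their most difficult statement is that, when two sensors share a fading channel, a scheduled sensor stays scheduled as its age of information (AoI) grows. We show that this is false as stated, by an example that can be checked by hand. It is true when the two packet success rates have a constant ratio, and in particular for static channels, the case that the original argument addresses. We prove it there with two chains of inequalities in place of a ten-case analysis. For success rates in $(0,1)$ and general monotone costs, no weaker condition on the channel suffices. In addition, we give short proofs of the channel-state theorem and the asymptotic AoI theorem under arbitrary i.i.d. fading, and extend the latter to multiple channels.

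**Index Terms.** Remote state estimation, sensor scheduling, age of information, threshold structure.

## I. Introduction

A remote estimator that tracks several unstable processes over a few wireless channels must decide in every slot which sensors transmit. This is a Markov decision process (MDP) with a large state space. Knowing that the optimal action changes only across thresholds narrows the search for a good policy, and Chen et al. [1] build deep reinforcement learning algorithms on this idea.

Several works study such thresholds. In [2], a switching structure is proved when the outcome of a transmission is known before scheduling. In [3], a stronger structure is obtained for up to three sources over reliable channels. An AoI threshold theorem for static lossy channels and average cost is stated in [4], although [1, footnote 4] objects that its proof omits some actions.

The closest work is [1] itself, whose results are recalled in [5]. It asserts three properties for fading channels:

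1. a channel-state threshold for any numbers of sensors and channels [1, Theorem 1];
2. an AoI threshold for two sensors and one channel [1, Theorem 2];
3. an asymptotic AoI threshold for more sensors and one channel [1, Theorem 3].

The second is the central difficulty. Its proof carries two inequalities through value iteration by splitting into ten cases, and the proof of the third builds on that analysis.

Our contributions are the following. Theorems 1–3 are numbered to match [1].

- We give a **short proof of the two-sensor theorem** when the success rates have a constant ratio (Theorem 2). The two invariants are essentially those of [1]. Propagating inequalities by value iteration is classical [6], and so is interchanging two consecutive services [7]. What is new is that an interchange identity for the *increments* of the value function removes the case analysis.
- We show that **the two-sensor theorem cannot be proved at its stated strength**. It fails for an explicit estimation system in the model of [1] (Proposition 1). If the success rates lie in $(0,1)$ and their ratio varies at all, it fails for some monotone costs and discount factor (Proposition 2).
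- We prove the **other two theorems for arbitrary i.i.d. fading**. Our proof of Theorem 1 condenses the argument of [1]. Our proof of Theorem 3 is different, uses no supermodularity, and allows any number of channels.

**Outline:** Sections II and III set up the model and the threshold properties. Section IV contains the theorems and the counterexample, and Section V concludes. Two proofs that Theorems 1 and 2 do not need are placed in the appendices.

## II. System Model

We use the model of [1], with $N$ sensors and $M\le N$ channels.

### A. Dynamic Processes and Local Estimation

Sensor $n$ observes the process
$$
\mathbf x_{n,t+1}=\mathbf A_n\mathbf x_{n,t}+\mathbf w_{n,t},\qquad 
\mathbf y_{n,t}=\mathbf C_n\mathbf x_{n,t}+\mathbf v_{n,t}.
$$
The noises are independent, white and Gaussian, with covariances $\mathbf W_n$ and $\mathbf V_n$. The spectral radius of $\mathbf A_n$ exceeds one, $(\mathbf A_n,\mathbf C_n)$ is observable, and $(\mathbf A_n,\sqrt{\mathbf W_n})$ is controllable. Each sensor runs a steady-state Kalman filter with posterior error covariance $\bar{\mathbf P}_n$.

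### B. Communications and Remote Estimation

The channel state $\mathbf H=(h_{n,m})$ takes finitely many values, is i.i.d. over slots, and is seen before scheduling. An action $\mathbf a$ assigns the $M$ channels to distinct sensors. We write $a_n=m$ if sensor $n$ gets channel $m$, and $a_n=0$ if it gets none.

Given $\mathbf H$ and $\mathbf a$, sensor $n$ delivers its estimate with probability $p_{n,a_n}$, independently of the other sensors. Here $p_{n,0}=0$, and $p_{n,m}$ is a nondecreasing function of $h_{n,m}$.

The AoI $\tau_n\in\{1,2,\dots\}$ returns to $1$ after a delivery and otherwise grows by one. At AoI $\tau$, the remote mean-square error (MSE) is
$$
c_n(\tau)=\operatorname{Tr}f_n^{\tau}(\bar{\mathbf P}_n),\qquad f_n(\mathbf X)=\mathbf A_n\mathbf X\mathbf A_n^\top+\mathbf W_n. \tag{1}
$$
It is nondecreasing in $\tau$, because $\bar{\mathbf P}_n\preceq f_n(\bar{\mathbf P}_n)$ and $f_n$ preserves the semidefinite order. Theorems 1 and 2 hold for arbitrary nonnegative nondecreasing costs $c_n$.

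## III. Problem Formulation and Threshold Structure

### A. MDP Formulation

Let $c(\boldsymbol\tau)=\sum_n c_n(\tau_n)$ and $\gamma\in(0,1)$. The optimal cost from the AoI vector $\boldsymbol\tau$, before the channel state is revealed, is
$$
J(\boldsymbol\tau)=\inf_\pi\ \mathbb E^\pi\Big[\sum_{t\ge0}\gamma^t c(\boldsymbol\tau_t)\ \Big|\ \boldsymbol\tau_0=\boldsymbol\tau\Big].
$$
As in [1], the problem is assumed feasible, so that $J$ is finite. With $\boldsymbol\tau^+$ denoting the next AoI vector, put
$$
T^{\mathbf H}_{\mathbf a}F(\boldsymbol\tau)=\mathbb E[F(\boldsymbol\tau^+)\mid\boldsymbol\tau,\mathbf H,\mathbf a].
$$
The Q-function of [1] is $-c-\gamma T^{\mathbf H}_{\mathbf a}J$. The optimal actions at $(\boldsymbol\tau,\mathbf H)$ are thus the minimizers of $T^{\mathbf H}_{\mathbf a}J(\boldsymbol\tau)$.

To settle ties, fix any order of the actions and let $\pi^*$ select the first minimizer. Any given optimal action can be placed first in this order.

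### B. Threshold Properties

The following two notions are from [1].

**Definition 1 (Channel-state threshold).** A policy has this property if a sensor $i$ that holds channel $m$ keeps it when $h_{i,m}$ alone is increased.

**Definition 2 (AoI-state threshold).** A policy has this property if a scheduled sensor $i$ stays scheduled, on a channel at least as good, when $\tau_i$ alone is increased.

In Definition 2, $\mathbf H$ ranges over the channel states of positive probability.

## IV. Threshold Structure of Optimal Policies

We first record the standard facts about value iteration.

**Lemma 1 (Convergence and monotonicity).** The iterates
$$
J_0=0,\qquad J_{k+1}=c+\gamma\,\mathbb E_{\mathbf H}\min_{\mathbf a}T^{\mathbf H}_{\mathbf a}J_k \tag{2}
$$
converge pointwise to $J$. The policy $\pi^*$ is optimal, and $J$ is nondecreasing in each AoI.

*Proof.* Since $J_k$ is the optimal $k$-slot cost, it increases to a limit $J_\infty\le J$. All sums and minima in (2) have finitely many terms, so $J_\infty$ is a fixed point of (2). Iterate this equation along a minimizing policy and drop the nonnegative remainder. This shows that the policy costs at most $J_\infty$. Hence $J_\infty=J$ and the policy is optimal.

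Given $\mathbf H$ and $\mathbf a$, the law of the set of deliveries does not depend on $\boldsymbol\tau$. Given that set, $\boldsymbol\tau^+$ is nondecreasing in $\boldsymbol\tau$. So (2) preserves monotonicity. ∎

### A. Channel-State Threshold Property

**Theorem 1.** For all $N$, $M$ and every channel law, $\pi^*$ has the channel-state threshold property.

*Proof.* If $a_i\ne m$, then $T^{\mathbf H}_{\mathbf a}J(\boldsymbol\tau)$ does not involve $p_{i,m}$. If $a_i=m$, it is the average, over the next AoIs $\boldsymbol\sigma$ of the other sensors, of
$$
J(\tau_i+1,\boldsymbol\sigma)-p_{i,m}\big[J(\tau_i+1,\boldsymbol\sigma)-J(1,\boldsymbol\sigma)\big].
$$
By Lemma 1, this is nonincreasing in $p_{i,m}$. So if the selected action has $a_i=m$, it is still preferred to every action with $a_i\neq m$ after $h_{i,m}$ increases. ∎

### B. AoI-State Threshold Property

#### 1) Two-sensor-single-channel systems with proportional success rates

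Write $(x,y)$ for the two AoIs, $(p,q)$ for the two success rates, and $(\bar p,\bar q)$ for their means. Action $i\in\{1,2\}$ schedules sensor $i$.

We call the rates *proportional* if $(p,q)=\lambda(\bar p,\bar q)$ for a scalar $\lambda=\lambda(\mathbf H)\ge0$ of mean one. For positive rates, this says that $p/q$ is constant. Static channels are the case $\lambda=1$.

**Theorem 2.** Let $N=2$ and $M=1$, with proportional success rates. Then $T_2^{\mathbf H}J-T_1^{\mathbf H}J$ is nondecreasing in $x$ and nonincreasing in $y$. Consequently, $\pi^*$ has the AoI-state threshold property.

*Proof.* Let $T_1,T_2$ be the transition operators at the mean rates:
$$
\begin{aligned}
T_1F(x,y)&=\bar p\,F(1,y+1)+(1-\bar p)F(x+1,y+1),\\
T_2F(x,y)&=\bar q\,F(x+1,1)+(1-\bar q)F(x+1,y+1).
\end{aligned}
$$
We have $T_i^{\mathbf H}F(x,y)=\lambda T_iF(x,y)+(1-\lambda)F(x+1,y+1)$. Therefore $T_2^{\mathbf H}-T_1^{\mathbf H}=\lambda(T_2-T_1)$, and (2) becomes
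$$
J_{k+1}=c+\gamma\min(T_1J_k,T_2J_k). \tag{3}
$$

Put $\Delta F(x,y)=F(x+1,y)-F(x,y)$. Then $\Delta T_i=S_i\Delta$, where
$$
\begin{aligned}
S_1u(x,y)&=(1-\bar p)\,u(x+1,y+1),\\
S_2u(x,y)&=\bar q\,u(x+1,1)+(1-\bar q)\,u(x+1,y+1).
\end{aligned}
$$
Both $S_i$ preserve pointwise inequalities and monotonicity in $y$. Composing them in the two orders gives the interchange identity
$$
(S_2S_1-S_1S_2)u(x,y)=\bar q(1-\bar p)\big[u(x+2,2)-u(x+2,1)\big]. \tag{4}
$$

Let $\mathcal F$ be the set of functions $F$ such that

- **(i)** $F$ is supermodular, that is, $\Delta F$ is nondecreasing in $y$;
- **(ii)** $T_2F-T_1F$ is nondecreasing in $x$ and nonincreasing in $y$.

The first half of (ii) reads $S_1\Delta F\le S_2\Delta F$. Exchanging the names of the sensors leaves (i) unchanged and swaps the two halves of (ii).

**Lemma 2 (Interchange).** If $F\in\mathcal F$, then $G=\min(T_1F,T_2F)\in\mathcal F$.

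*Proof.* Let $u=\Delta F$. From the definition of a minimum,
$$
\begin{aligned}
\Delta G(x,y)&\le S_au(x,y)&&\text{if action $a$ attains $G$ at }(x,y),\\
\Delta G(x,y)&\ge S_bu(x,y)&&\text{if action $b$ attains $G$ at }(x+1,y).
\end{aligned} \tag{5}
$$
Since $S_1u\le S_2u$, it follows that $S_1u\le\Delta G\le S_2u$ everywhere. Using (4) and (i) for the middle step, we get
$$
S_1\Delta G\ \le\ S_1S_2u\ \le\ S_2S_1u\ \le\ S_2\Delta G .
$$
This is the first half of (ii) for $G$. The second half follows by symmetry.

For (i), let $a$ attain $G$ at $(x,y)$ and let $b$ attain $G$ at $(x+1,y+1)$. After exchanging the names of the sensors if necessary, $a\le b$. Then (5), (ii), (i) and (5) give, in turn,
$$
\Delta G(x,y)\ \le\ S_au(x,y)\ \le\ S_bu(x,y)\ \le\ S_bu(x,y+1)\ \le\ \Delta G(x,y+1). \qquad ∎
$$

We now finish the proof of Theorem 2. The set $\mathcal F$ is a convex cone, closed under pointwise limits. It contains $c$: the increment $\Delta c$ is nonnegative and independent of $y$, which gives (i) and $S_1\Delta c\le S_2\Delta c$, and the other half of (ii) is symmetric. By (3) and Lemma 2, every $J_k$ lies in $\mathcal F$. Hence $J\in\mathcal F$, and (ii) is the claim. ∎

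#### 2) Two-sensor-single-channel systems with general fading

Theorem 2 of [1] asserts the AoI-state threshold property without proportionality. The next example refutes it.

**Proposition 1 (Counterexample).** Let $\gamma=0.1$, $w_1=1/32$ and $w_2=20/32$. For $n=1,2$, let
$$
\mathbf A_n=\mathbf A=\begin{pmatrix}2&\sqrt{190}\\0&-2\end{pmatrix},\quad
\mathbf C_n=\mathbf I,\quad \mathbf W_n=w_n\mathbf I,\quad
\mathbf V_n=w_n\big(\mathbf I+(\mathbf A\mathbf A^\top)^{-1}\big).
$$
Let $p$ and $q$ be independent, each equal to $0.5$ with probability $0.02$ and to $0.99$ otherwise. In the channel state $(p,q)=(0.5,0.99)$, the unique optimal action is sensor 1 at AoI $(2,1)$ and sensor 2 at AoI $(3,1)$.

The reason is that sensor 2 needs one of the next two slots. At $(2,1)$ the cost of sensor 1 is about to jump, so it uses the current slot despite its poor link. At $(3,1)$ its next large jump is two slots away, so it takes the following slot, when its link will probably be better.

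*Proof.* *Costs.* The spectral radius is $2$, and observability and controllability are immediate. The steady-state covariance is $\bar{\mathbf P}_n=w_n\mathbf I$, since this solves the Riccati equation $\bar{\mathbf P}_n^{-1}=f_n(\bar{\mathbf P}_n)^{-1}+\mathbf V_n^{-1}$. Thus
$$
c_n(\tau)=w_n\sum_{k=0}^{\tau}\|\mathbf A^k\|_F^2,\qquad \mathbf A^2=4\mathbf I,\qquad \|\mathbf A\|_F^2=198.
$$
Subtracting the constants $c_n(1)$ changes no decision. It leaves $c(x,y)=g(x)+20g(y)$, where
$$
\big(g(1),\dots,g(5)\big)=(0,\,1,\,100,\,116,\,1700),\qquad g(\tau+2)=100+16g(\tau).
$$

*Upper bounds.* Alternate between the sensors regardless of the channel, and let $e_t=\mathbb E\,c(\boldsymbol\tau_t)$. Each transmission fails with probability $0.0198<0.02$. Over two slots, a sensor's AoI grows by two if its transmission fails, and otherwise ends at $1$ or $2$. Hence
$$
e_{t+2}\le 21+0.02\,(2100+16e_t)=63+0.32\,e_t .
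$$
In particular, the expected MSE stays bounded from every initial state, so the problem is feasible even without discounting.

If $e_0,e_1\le180$, then $e_t\le180$ for all $t$, and $J\le e_0+180\gamma/(1-\gamma)=e_0+20$. We use this three times.

| Initial AoI | Served first | $e_0$ | Bound on $e_1$ | Bound on $J$ |
|---|---|---|---|---|
| $(1,2)$ | sensor 2 | $20$ | $1+40$ | $40$ |
| $(3,2)$ | sensor 2 | $120$ | $116+40$ | $140$ |
| $(4,1)$ | sensor 1 | $116$ | $34+20$ | $136$ |

*Lower bounds.* Clearly $J(1,2)\ge0$ and $J(3,1)\ge100$. At $(4,2)$ one sensor goes unserved, so
$$
J(4,2)\ge136+0.1\min(1700,2000)=306.
$$

*Comparison.* At AoI $(x,1)$ in the given channel state, $T_2^{\mathbf H}J-T_1^{\mathbf H}J$ equals
$$
D(x)=0.99\,J(x+1,1)-0.49\,J(x+1,2)-0.5\,J(1,2).
$$
The bounds give $D(2)\ge99-68.6-20>0$ and $D(3)\le134.64-149.94<0$. ∎

**Remark 1 (The gap in the earlier proof).** Appendix B of [1] suppresses the channel state. It uses one pair of success rates both in the propagated inequality and in the Bellman operator. Under fading, these two pairs belong to different slots and need not agree. That argument therefore addresses only static channels, which Theorem 2 covers.

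The failure is not special to this channel law.

**Proposition 2 (Sharpness).** Suppose that $p,q\in(0,1)$ and that $p/q$ is not constant. Then, for some discount factor and some bounded nondecreasing costs, no optimal policy has the AoI-state threshold property.

*Proof.* See Appendix A. ∎

For rates in $(0,1)$, the property thus holds for all monotone costs and discount factors **if and only if** $p/q$ is constant. For independent links, this means that both are static.

**Remark 2 (The better link).** Under any fading,
$$
\Delta(T_2^{\mathbf H}J-T_1^{\mathbf H}J)(x,y)=q\,\Delta J(x+1,1)+(p-q)\,\Delta J(x+1,y+1).
$$
By Lemma 1, this is nonnegative when $p\ge q$. So only the sensor with the currently worse link can violate the threshold. This is the two-sensor case of [1, Proposition 1].

#### 3) Multi-sensor-multi-channel systems

At large AoI, no restriction on the fading is needed.

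**Theorem 3.** Consider the MSE costs (1), with any $N$, $M$ and channel law. Fix a sensor $i$, the other AoIs, and a channel state with $\max_m p_{i,m}>0$. For all sufficiently large $\tau_i$, every optimal action schedules sensor $i$ on a channel that maximizes $p_{i,m}$.

For $M=1$ this gives [1, Theorem 3], whose proof also takes the rates to be positive. We read the condition $\tau_i'\gg\tau_i$ there as "for all sufficiently large $\tau_i'$". The hypothesis that sensor $i$ is scheduled at some smaller AoI is not needed.

*Proof.* Write $\boldsymbol\tau=(x,\boldsymbol\sigma)$ with $x=\tau_i$. The next lemma says that the other sensors do not affect the leading term of $J$.

**Lemma 3 (Leading term).** There is a function $L$ with $L(x)\to\infty$ such that $J(x,\boldsymbol\sigma)/L(x)\to1$ as $x\to\infty$, for every fixed $\boldsymbol\sigma$.

*Proof.* See Appendix B. ∎

Under action $\mathbf a$, the next AoI of sensor $i$ is $x+1$ with probability $1-p_{i,a_i}$, and is $1$ otherwise. The other AoIs range over a finite set independent of $x$. By Lemma 3,
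$$
T^{\mathbf H}_{\mathbf a}J(x,\boldsymbol\sigma)\big/L(x+1)\longrightarrow 1-p_{i,a_i}.
$$
There are finitely many actions, so for large $x$ every minimizer maximizes $p_{i,a_i}$. ∎

## V. Conclusion

The channel-state threshold and the asymptotic AoI threshold of [1] hold under arbitrary i.i.d. fading. The exact two-sensor AoI threshold does not. It holds for proportional success rates, where it follows from one interchange identity, and this condition is sharp for general monotone costs and rates in $(0,1)$. Particular plants can still have threshold policies under other channel laws. Finding conditions on the plants that guarantee this is left for future work.

## Appendix A: Proof of Proposition 2

Name the sensors so that $\bar p\le\bar q$. The variable $p\bar q-q\bar p$ has mean zero and is not identically zero. So some channel state $(p_0,q_0)$ of positive probability satisfies $\theta:=p_0/q_0<\bar p/\bar q\le1$.

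*An auxiliary problem.* Over $K$ slots, charge $1$ if sensor 1 has no delivery and $B$ if sensor 2 has none. With only the first charge, the optimal cost is $\alpha=(1-\bar p)^K$. With only the second, it is $\beta=B(1-\bar q)^K$.

Now impose both charges. There are finitely many deterministic $K$-slot policies, so for large $B$ an optimal one must minimize the probability that sensor 2 has no delivery. Since $0<q<1$, it serves sensor 2 until the first success, after which serving sensor 1 is optimal. Its cost is $\alpha'+\beta$, where
$$
\frac{\alpha'}{\alpha}\ \ge\ \frac1\alpha\sum_{k=0}^{K-1}\bar q(1-\bar q)^k(1-\bar p)^{K-1-k}
=\frac{\bar q}{1-\bar p}\sum_{k=0}^{K-1}\Big(\frac{1-\bar q}{1-\bar p}\Big)^k .
$$
As $K\to\infty$, the right side tends to $1/(1-\bar p/\bar q)$, read as $\infty$ if $\bar p=\bar q$. This limit exceeds $1/(1-\theta)$. We may therefore fix $K$, then $B$, and then $\varepsilon>0$ such that
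$$
0<\theta\varepsilon-\beta<(1-\theta)\alpha'-\alpha. \tag{6}
$$

*The costs.* Take
$$
c_1(\tau)=\varepsilon\,\mathbf 1\{\tau\ge2\}+\gamma^{-K}\mathbf 1\{\tau\ge K+3\},\qquad
c_2(\tau)=B\gamma^{-K}\mathbf 1\{\tau\ge K+3\}.
$$
Start from $x,y\le3$. No AoI reaches $K+3$ before time $K$. An AoI does so at time $K$ exactly when it starts at $3$ and has no delivery.

The cost of any policy is thus the sum of three terms: $\varepsilon\mathbf 1\{x\ge2\}$, the expected auxiliary charges of the sensors that start at $3$, and a remainder in $[0,(\varepsilon+1+B)\gamma/(1-\gamma)]$. As $\gamma\to0$,
$$
\begin{gathered}
J(1,3)\to\beta,\qquad J(2,1)\to\varepsilon,\qquad J(2,3)\to\varepsilon+\beta,\\
J(3,1)\to\varepsilon+\alpha,\qquad J(3,3)\to\varepsilon+\alpha'+\beta .
\end{gathered}
$$

*Comparison.* At AoI $(x,2)$ in the channel state $(p_0,q_0)$,
$$
\frac{T_2^{\mathbf H}J-T_1^{\mathbf H}J}{q_0}=\theta\big[J(x+1,3)-J(1,3)\big]-\big[J(x+1,3)-J(x+1,1)\big].
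$$
For $x=1$, this tends to $\theta\varepsilon-\beta$. For $x=2$, it tends to $\theta\varepsilon-\beta-[(1-\theta)\alpha'-\alpha]$. By (6), for small $\gamma$ the unique optimal action is sensor 1 at $(1,2)$ and sensor 2 at $(2,2)$. ∎

## Appendix B: Proof of Lemma 3

*Growth of the costs.* Let $\ell$ be the largest process dimension. By controllability, there is $\delta>0$ such that $f_n^\ell(\bar{\mathbf P}_n)\succeq\delta\mathbf I$ and $c_n(1)\ge\delta$ for all $n$. Hence $c_n(\ell+t)\ge\delta\|\mathbf A_n^t\|_F^2\to\infty$.

With $\mu=c_n(x)/\delta\ge1$, we have
$$
f_n^x(\bar{\mathbf P}_n)\preceq c_n(x)\mathbf I\preceq\mu f_n^\ell(\bar{\mathbf P}_n).
$$
Apply $f_n$ a further $t$ times, use $f_n(\mu\mathbf X)\preceq\mu f_n(\mathbf X)$, and take traces. This gives
$$
c_n(x+t)\le\delta^{-1}c_n(x)\,c_n(\ell+t)\qquad(x\ge1,\ t\ge0). \tag{7}
$$

Starting from $\boldsymbol\tau$, copy the optimal actions of a system started at $(\ell,\dots,\ell)$ with the same channels and deliveries. The two AoIs of sensor $n$ are $\tau_n+t$ and $\ell+t$ until its first delivery, and they agree afterwards. By (7),
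$$
J(\boldsymbol\tau)\le\kappa\,c(\boldsymbol\tau),\qquad\kappa=J(\ell,\dots,\ell)/\delta. \tag{8}
$$

*Lower bound.* Put
$$
d=1-\mathbb E\max_m p_{i,m},\qquad L(x)=\sum_{t\ge0}(\gamma d)^t c_i(x+t).
$$
Under any policy, sensor $i$ has no delivery in the first $t$ slots with probability at least $d^t$. Therefore $J(x,\boldsymbol\sigma)\ge L(x)\ge c_i(x)\to\infty$. In particular, $L(\ell)$ is finite, so
$$
(\gamma d)^Kc_i(\ell+K)\to0\quad\text{as }K\to\infty. \tag{9}
$$

*Upper bound.* Give sensor $i$ its best channel for $K$ slots, and act optimally afterwards. At time $t\le K$, its AoI is $x+t$ with probability $d^t$, and is at most $K$ otherwise. The other AoIs are bounded in terms of $K$ and $\boldsymbol\sigma$. Applying (8) at time $K$ yields
$$
J(x,\boldsymbol\sigma)\le L(x)+\kappa(\gamma d)^Kc_i(x+K)+R_{K,\boldsymbol\sigma},
$$
where $R_{K,\boldsymbol\sigma}$ does not depend on $x$. Dividing by $L(x)\ge c_i(x)$ and using (7),
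$$
\limsup_{x\to\infty}\frac{J(x,\boldsymbol\sigma)}{L(x)}\le1+\frac\kappa\delta(\gamma d)^Kc_i(\ell+K).
$$
By (9), letting $K\to\infty$ completes the proof. ∎

## References

[1] J. Chen, W. Liu, D. E. Quevedo, S. R. Khosravirad, Y. Li, and B. Vucetic, "Structure-enhanced DRL for optimal transmission scheduling," arXiv:2212.12704, 2022. Statement numbers refer to the arXiv text.

[2] Y.-P. Hsu, E. Modiano, and L. Duan, "Scheduling algorithms for minimizing age of information in wireless broadcast networks with random arrivals: The no-buffer case," arXiv:1712.07419, 2017.

[3] V. Tripathi and E. Modiano, "A Whittle index approach to minimizing functions of age of information," arXiv:1908.10438, 2019.

[4] S. Wu, K. Ding, P. Cheng, and L. Shi, "Optimal scheduling of multiple sensors over lossy and bandwidth limited channels," arXiv:1804.05618, 2018.

[5] J. Chen and W. Liu, "Goal-oriented transmission scheduling: Structure-guided DRL with a unified dual on-policy and off-policy approach," arXiv:2501.11921, 2025.

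[6] B. Hajek, "Optimal control of two interacting service stations," *IEEE Trans. Autom. Control*, vol. 29, no. 6, pp. 491–499, 1984.

[7] C. Buyukkoc, P. Varaiya, and J. Walrand, "The $c\mu$ rule revisited," *Adv. Appl. Probab.*, vol. 17, no. 1, pp. 237–238, 1985.
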